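# Simultaneous Conformal Prediction for Small Areas Costs One Observation per Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction intervals for small areas are reported many at a time, but their coverage is guaranteed one area at a time, and a Bonferroni correction makes them infinite. We ask how wide distribution-free intervals must be to cover a future observation in each of $J$ areas at once, when each area has a fixed sample size $n$. Under normal working models, the answer is the width that a Bayesian who trusts the model would need with $n-1$ observations per area. With a common variance we obtain the sharp constant and, among regular procedures, the optimal endpoints up to $o(1)$. For odd $n$ and the highest attainable coverage rate, the optimal interval is asymptotically the Bayes interval computed after discarding the sample median. With inverse-gamma variances of shape $a/2$, the lost observation raises the order of the width from $J^{1/(a+n)}$ to $J^{1/(a+n-1)}$. We also prove a finite-sample theorem, for arbitrary working models, that describes which candidate values a valid procedure can omit.

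*Keywords:* Exchangeability; Familywise error; Hierarchical model; Lower bound; Prediction region.

## 1 Introduction

A small area analysis usually ends with a table or map containing one interval for each area. Bersson and Hoff (2022), for example, display radon prediction intervals for the counties of Minnesota. Their "frequentist and Bayes" (FAB) conformal intervals use a working model to incorporate indirect information, and each has its nominal coverage whether or not that model is right. A reader who scans the display, or who acts when any new reading falls outside its interval, needs a guarantee for the whole collection.

To fix ideas, let area $j=1,\dots,J$ have a sample $\mathbf Y_j=(Y_{1,j},\dots,Y_{n_j,j})$, $n_j\ge1$, and a future value $Y_{n_j+1,j}$. A procedure reports regions $A_1,\dots,A_J$, each of which may depend measurably on all the samples and on an independent random seed. Write

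$$M=\#\{j:Y_{n_j+1,j}\notin A_j\},\qquad \bar W=\frac1J\sum_{j=1}^J|A_j|$$

for the number of misses and the average Lebesgue measure of the regions. The procedure is *valid at level* $\alpha$ if $P(M\ge1)\le\alpha$ whenever the areas are independent and the $n_j+1$ values within each area are exchangeable.

The two obvious approaches fail. A FAB region with error rate $\alpha/J$ is the whole line unless $n_j+1\ge J/\alpha$. Bayesian predictive intervals can be made simultaneous at any sample size, but their coverage then rests on the extreme tails of the working model. It is not clear how much of their precision a valid procedure can keep.

Hoff (2023) proved that the FAB conformal region is Bayes-optimal for a single future value. Later work on Bayes-assisted scores (Deliu and Liseo, 2025; Ashouritaklimi et al., 2026) and on grouped data (Dunn et al., 2023; Mallick et al., 2026) also concerns one future value. Simultaneous inference for small areas has been model-based (Reluga et al., 2023), and batch prediction treats many draws from one population (Lee et al., 2024). The closest constructions are conformal bands that score a vector by its worst coordinate (Diquigiovanni et al., 2022) and the jackknife+ and jackknife-minmax of Barber et al. (2021). These can provide simultaneous coverage when sample sizes are equal. We know of no earlier lower bound or optimality result for the present problem.

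This article gives matching upper and lower bounds. The reason for their form is simple. Suppose that a few areas occasionally produce a value far from the rest. When that value is the future one, it follows $n$ ordinary observations. The data can warn of this only through samples in which it is accompanied by $n-1$ ordinary observations. The value can therefore be ruled out only if it would be surprising given $n-1$ observations.

Section 2 constructs valid procedures for any working model and proves a converse. Section 3 determines the optimal width under normal working models. Section 4 evaluates the constants, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2 Simultaneous Conformal Prediction

### 2.1 Review of FAB Conformal Prediction

A working model consists of sampling densities $p_\theta$ and a prior $\Pi$. For a vector of any length, let $f(\mathbf y)=\int\prod_i p_\theta(y_i)\,\Pi(d\theta)$, assumed positive and finite. The predictive density is $p(y\mid\mathbf u)=f(\mathbf u,y)/f(\mathbf u)$.

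The FAB method uses this density as its conformity measure. For a sample $\mathbf y$ of size $n$, the sub-region of acceptance $S_i$ consists of the candidates that conform at least as well as $y_i$. Cancelling $f(\mathbf y,y)$ from the two scores gives

$$S_i=\{y:f(\mathbf y_{-i},y)\ge f(\mathbf y)\}=\{y:p(y\mid\mathbf y_{-i})\ge p(y_i\mid\mathbf y_{-i})\}.\tag{1}$$

The FAB region with error rate $1/(n+1)$ is $F(\mathbf y)=S_1\cup\dots\cup S_n$.

### 2.2 Simultaneous Coverage via Pooling

Equation (1) expresses each $S_i$ as a level set of a leave-one-out predictive density. We lower all the levels to the smallest one found in any area:

$$\hat c=\min_{i,j}p(y_{i,j}\mid\mathbf y_{-i,j}),\qquad A_j^{pool}=\Big\{y:\max_i p(y\mid\mathbf y_{-i,j})\ge\hat c\Big\}.\tag{2}$$

Here each area may have its own fixed working model.

**Theorem 1.** *Let $n_{(1)}\le\dots\le n_{(J)}$ be the ordered sample sizes. For independent, internally exchangeable areas, the pooled regions satisfy*

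$$P(M\ge k)\le\prod_{j=1}^k\frac1{n_{(j)}+1},\qquad k=1,\dots,J.$$

*No procedure with bounded regions has a smaller worst-case probability.*

Thus 19 observations per area suffice for 95% simultaneous coverage of any number of areas. With three observations per area, all but at most two areas are covered with probability at least $63/64$.

For equal sample sizes and $k=1$, this is essentially the jackknife-minmax bound with a worst-coordinate score. The stopping argument for general $k$ resembles that of Janson and Su (2016).

### 2.3 Alarm Rules and a Converse

From now on, all areas have sample size $n$ and the same working model, and $N=n+1$. Let $P_0$ and $\mathbb E_0$ refer to independent samples with density $f$.

Let $E\subset\mathbb R^n$ be symmetric, meaning invariant under permutation of coordinates. We regard a sample in $E$ as raising an alarm about the working model. Define

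$$r_E(\mathbf y,y)=\#\{i:(\mathbf y_{-i},y)\in E\},$$

the number of observations whose replacement by the candidate $y$ would raise an alarm. For $r=0,\dots,n$, put

$$\beta_{r,K}=\Big(1-\frac rN\Big)^K-\Big(1-\frac{r+1}N\Big)^K,\qquad \beta_r=\sup_{K=1,2,\dots}\beta_{r,K}.$$

These constants bound the probability of a miss with no alarm. A related maximization, for one population, appears in Vovk (2025).

**Lemma 1.** *The sequence $\beta_r$ is nonincreasing, $\beta_0=1$, and $\beta_r\ge1/N$, with equality exactly when $r\ge n/2$.*

**Theorem 2.** *Fix $\ell\in\{1,\dots,n\}$. Both of the following procedures are valid at level $\beta_\ell$.*

*(a) The alarm rule. Fix a symmetric set $E$. If no sample lies in $E$, report $F(\mathbf y_j)\cup\{y:r_E(\mathbf y_j,y)<\ell\}$ in area $j$. Otherwise report $\mathbb R$ in every area.*

*(b) The threshold rule. Fix $c>0$. If $\hat c\ge c$, report*

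$$F(\mathbf y_j)\cup\big\{y:\#\{i:p(y\mid\mathbf y_{-i,j})<c\}<\ell\big\}.$$

*Otherwise report the pooled regions.*

The next theorem shows that every valid procedure is constrained by some alarm set, with the same constants. For an arbitrary procedure, define its *omission probability*

$$\omega(\mathbf y,y)=P(y\notin A_U).$$

Here $U$ is a uniformly chosen area, its sample is $\mathbf y$ in random order, and the other samples are drawn independently from $f$.

**Theorem 3.** *For every $n$, $\alpha\in(0,1)$ and $\epsilon>0$, there is a constant $C$ with the following property. For every working model, every $J$, and every procedure valid at level $\alpha$, there is a symmetric set $E$ with $\int_Ef\le C/J$ such that*

$$\omega(\mathbf y,y)\le\frac{\alpha}{\beta_{r_E(\mathbf y,y)}}+\epsilon\qquad\text{for almost every }(\mathbf y,y)\text{ with }\mathbf y\notin E.$$

For $1/N\le\alpha<1$, define

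$$\ell(\alpha)=\min\{\ell:\beta_\ell\le\alpha\}.$$

Theorems 2 and 3 have this common boundary. In the absence of an alarm, a candidate outside $F(\mathbf y)$ may always be omitted if at least $\ell(\alpha)$ of its substitutions would raise one. Conversely, every valid procedure has an alarm set of probability $O(1/J)$ such that it retains candidates with fewer such substitutions with probability bounded away from zero.

## 3 Optimal Prediction via Normal Working Models

Consider the working model

$$Y_1,\dots,Y_n\mid\theta,\sigma^2\sim \text{Normal}(\theta,\sigma^2),\qquad\theta\mid\sigma^2\sim \text{Normal}(\mu,\tau^2\sigma^2),$$

independently across areas. In the *common variance model*, $\sigma^2$ is a constant. In the *heterogeneous variance model*, which is that of Bersson and Hoff (2022), $1/\sigma^2\sim\text{Gamma}(a/2,b/2)$. We take $a>1$, so that $\sigma$ has a finite mean.

Given $d$ observations $\mathbf u$, both predictive densities are centered at

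$$\tilde\theta(\mathbf u)=\frac{\mu/\tau^2+\sum_iu_i}{1/\tau^2+d}.$$

The first is normal with variance

$$s_d^2=\sigma^2\Big(1+\frac1{d+1/\tau^2}\Big),$$

and the second is a scaled $t$ density with $a+d$ degrees of freedom.

Write $\theta_{-i}=\tilde\theta(\mathbf y_{-i})$, with ordered values $\theta_{(1)}\le\dots\le\theta_{(n)}$. In both models, $S_i$ is the interval $\theta_{-i}\pm|y_i-\theta_{-i}|$. It contains $\tilde\theta(\mathbf y)$, which lies between $y_i$ and $\theta_{-i}$. The pooled region is therefore also an interval containing $\tilde\theta(\mathbf y)$.

### 3.1 The Price of Validity

A Bayesian obtains simultaneous coverage $1-\alpha$ under the working model by giving each interval predictive probability $(1-\alpha)^{1/J}$. As $J\to\infty$, the average width is $2s_n\sqrt{2\log J}+o(1)$ with a common variance, and is of order $J^{1/(a+n)}$ with heterogeneous variances.

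Distribution-free validity replaces $n$ by $n-1$ in both expressions. Put

$$h_J=s_{n-1}\sqrt{2\log J},\qquad\nu=a+n-1.$$

**Theorem 4.** *Fix $n$, $k\ge1$ and $\alpha<1$. Consider any sequence of procedures for which $P(M\ge k)\le\alpha$ whenever the areas are independent and the values within each area are i.i.d.*

*(a) Under the common variance model, for every $\eta>0$,*

$$\liminf_{J\to\infty}P_0\{\bar W\ge(1-\eta)\,2h_J\}\ge1-\alpha.$$

*The pooled intervals have $\bar W\le2h_J+O_p(1)$.*

*(b) Under the heterogeneous variance model, for every sequence $w_J=o(J^{1/\nu})$,*

$$\liminf_{J\to\infty}P_0(\bar W\ge w_J)\ge1-\alpha.$$

*The pooled intervals have $\bar W=O_p(J^{1/\nu})$.*

The lower bounds apply even to procedures that know the hyperparameters, assume i.i.d. sampling, and are allowed a fixed number of misses. An exceptional event must be allowed, because a procedure may spend part of its error rate on reporting empty regions.

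With heterogeneous variances, the ratio of the distribution-free width to the Bayesian width is unbounded. It has order $J^{1/\{(a+n)(a+n-1)\}}$.

### 3.2 The Optimal Endpoints

Under the common variance model the threshold rule has a closed form. Let $Q=\max_{i,j}|y_{i,j}-\theta_{-i,j}|$, and let $c$ be the $\text{Normal}(0,s_{n-1}^2)$ density at $t>0$. For an area with sample $\mathbf y$, the rule reports

$$\begin{cases}F(\mathbf y)\cup[\theta_{(N-\ell)}-t,\ \theta_{(\ell)}+t]&\text{if }Q\le t,\\[2pt] [\theta_{(1)}-Q,\ \theta_{(n)}+Q]&\text{if }Q>t.\end{cases}\tag{3}$$

To see this, note that when $Q\le t$, each interval $\theta_{-i}\pm t$ contains $S_i$ and hence $\tilde\theta(\mathbf y)$. The points lying outside fewer than $\ell$ of these intervals then form the interval in the first line. In both cases, (3) is a bounded interval containing $\tilde\theta(\mathbf y)$.

To compare endpoints, we use the following notion.

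**Definition 1 (regular procedure).** A sequence of procedures is *regular* if there are sets $R_J(\mathbf y)$, measurable and symmetric in $\mathbf y$, such that $|A_U\,\triangle\,R_J(\mathbf Y_U)|\to0$ in $P_0$-probability.

A regular procedure may estimate hyperparameters or check its model using all the areas. The definition requires only that, under the working model, the resulting randomness in a typical area's region vanishes.

**Theorem 5.** *Under the common variance model, let $1/N\le\alpha<1$, $\ell=\ell(\alpha)$, and*

$$A_J^*(\mathbf y)=[\theta_{(N-\ell)}-h_J,\ \theta_{(\ell)}+h_J].$$

*(a) The intervals (3) with $t=h_J+(\log J)^{-1/4}$ are valid at level $\alpha$, and are regular with $R_J=A_J^*$.*

*(b) For every sequence of procedures valid at level $\alpha$ and every $\kappa>\alpha/\beta_{\ell-1}$,*

$$\big|\{y\in A_J^*(\mathbf Y_U):\omega(\mathbf Y_U,y)>\kappa\}\big|\to0\quad\text{in }P_0\text{-probability}.$$

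*(c) If that sequence is regular, then $|A_J^*(\mathbf Y_U)\setminus A_U|\to0$ in $P_0$-probability.*

Among regular procedures, $A_J^*$ is thus asymptotically smallest in the sense of inclusion. At the highest attainable coverage rate, $\alpha=1/N$, Lemma 1 gives $\ell=\lceil n/2\rceil$. For odd $n$ it follows that

$$A_J^*(\mathbf y)=\tilde\theta(\mathbf y\text{ without its median})\pm s_{n-1}\sqrt{2\log J}.$$

Up to $o(1)$, this is the simultaneous Bayes interval based on the other $n-1$ observations.

### 3.3 Hyperparameter Estimation

Estimating each area's hyperparameters from the other areas preserves area-level coverage. It does not preserve the argument for simultaneous coverage, which needs all the working models to be fixed at once. The following modification avoids the difficulty.

Designate $\lceil\sqrt J\rceil$ pilot areas in advance, and let $H$ be the largest absolute observation in the whole data set.

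1. If $H>\log J$, report $[-H,H]$ in every area.
2. Otherwise, report $[-\log J,\log J]$ in the pilot areas. Estimate $(\mu,\tau^2,\sigma^2)$ from their samples by one-way analysis of variance, replacing nonpositive or undefined variance estimates by 1. Apply the rule in Theorem 5(a) to the remaining areas, using these estimates.

**Theorem 6.** *For $n\ge2$, this procedure is valid at level $\alpha$. Under every common variance model it is regular with $R_J=A_J^*$.*

## 4 Numerical Comparisons

The values below are computed directly from the definition of $\beta_\ell$.

| | $\beta_1$ | $\beta_2$ | $\beta_3$ | $\beta_4$ | $\beta_5$ |
|---|---|---|---|---|---|
| $n=3$ | 0.3125 | 0.2500 | 0.2500 | | |
| $n=9$ | 0.2693 | 0.1695 | 0.1300 | 0.1100 | 0.1000 |

With nine observations per area, the optimal upper endpoint is $\theta_{(5)}+h_J$ at 90% simultaneous coverage and $\theta_{(2)}+h_J$ at 80%.

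For $n=3$, $\sigma^2=1$ and $\tau^2=2$, the multiplier of $\sqrt{2\log J}$ in the half-width is 1.134 for the Bayes intervals and 1.183 for the optimal valid intervals. It is 1.732 for the worst-coordinate conformal band centered at $\mu$. Most of the Bayesian gain therefore survives. With heterogeneous variances, $a=2$ and $n=2$, the corresponding widths have orders $J^{1/4}$, $J^{1/3}$ and $J^{1/2}$.

## 5 Discussion

Under both normal working models, distribution-free simultaneous coverage costs one observation per area. The loss is modest when an area's sample is needed only to locate its interval. It grows polynomially in $J$ when the sample must also determine the scale.

The coverage guarantees and Theorem 3 hold in finite samples. The width results are asymptotic and assume equal sample sizes and independent area effects, and the normal approximations converge slowly. The pilot construction shows that adaptation is possible, but is not tuned for applications.

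The endpoint lower bound uses validity for all exchangeable populations. We have not determined the best constant-order term for procedures that are not regular, or for those required to be valid only under i.i.d. sampling. The leading constant with heterogeneous variances is also open.

## References

Ashouritaklimi, K., Cortinovis, S. and Caron, F. (2026). Robust Bayes-assisted conformal prediction. arXiv:2607.04236.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.

Bersson, E. and Hoff, P. D. (2022). Optimal conformal prediction for small areas. arXiv:2204.08122.

Deliu, N. and Liseo, B. (2025). The interplay between Bayesian inference and conformal prediction. arXiv:2510.26930.

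Diquigiovanni, J., Fontana, M. and Vantini, S. (2022). Conformal prediction bands for multivariate functional data. *J. Multivariate Anal.* 189.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Dunn, R., Wasserman, L. and Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. *J. Amer. Statist. Assoc.* 118.

Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.

Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. *Electron. J. Stat.* 10.

Lee, Y., Tchetgen Tchetgen, E. and Dobriban, E. (2024). Batch predictive inference. arXiv:2409.13990.

Mallick, S., Tchetgen Tchetgen, E., Dobriban, E. and Lee, Y. (2026). Generalized hierarchical conformal prediction. arXiv:2608.15500.

Reluga, K., Lombardía, M.-J. and Sperlich, S. (2023). Simultaneous inference for empirical best predictors with a poverty study in small areas. *J. Amer. Statist. Assoc.* 118.

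Vovk, V. (2025). Inductive randomness predictors: beyond conformal. arXiv preprint.

## Appendix A: Two Reductions

In the coverage proofs we condition on the sorted values $\mathbf z_j$ of each area, including its future value. By exchangeability, we may then treat the future value as the entry with index $T_j$, where the $T_j$ are independent and uniform. The sample consists of the remaining entries.

Within area $j$, suppress the area subscript on $\mathbf z$. Choose an index $e_j$ that maximizes $f(\mathbf z_{-e})$ over $e$, and put

$$m_j=\max_{i\ne e_j}p(z_{e_j}\mid\mathbf z_{-e_j,-i}).$$

Both $e_j$ and $m_j$ are fixed by the conditioning.

**Lemma 2.** *If $T_j\ne e_j$, then $F(\mathbf Y_j)$ covers the future value and $\hat c\le m_j$. Whatever the value of $T_j$, the pooled region covers the future value if $\hat c\le m_j$.*

*Proof.* Suppose $T_j=i\ne e_j$. Replacing $z_{e_j}$ by the future value $z_i$ changes the sample from $\mathbf z_{-i}$ to $\mathbf z_{-e_j}$, which does not decrease $f$. By (1), $z_i\in F(\mathbf Y_j)\subset A_j^{pool}$. Also, $p(z_{e_j}\mid\mathbf z_{-e_j,-i})$ is one of the terms defining $\hat c$, so $\hat c\le m_j$.

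If $T_j=e_j$, then the maximum in (2), evaluated at the future value, equals $m_j$. ∎

The lower bounds use the fact that a few altered areas cannot be detected among many. This is a truncated second-moment argument of the kind used for sparse mixtures (see Donoho and Jin, 2004).

**Lemma 3.** *Draw $J$ samples independently from $f$. Choose $K$ distinct areas uniformly and replace their samples by independent draws from $G_1,\dots,G_K$. Suppose each $G_k$ is the sum of a measure with density at most $Df$ and a measure of mass at most $\delta$. Then the total variation distance of the resulting law from $P_0$ is at most*

$$K\big(\sqrt{D/J}+\delta\big)+K^2/J.$$

*Proof.* First let $K=1$. Write the density of the first component as $\lambda f$, with $\lambda\le D$ and mass $1-\delta'\ge1-\delta$. The new law is $\bar\lambda P_0$ plus a measure of mass $\delta'$, where $\bar\lambda=J^{-1}\sum_j\lambda(\mathbf Y_j)$. Since $\operatorname{Var}_0\bar\lambda\le D/J$, twice the distance is at most

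$$\mathbb E_0|\bar\lambda-1|+\delta'\le\sqrt{D/J}+2\delta.$$

If the $K$ areas are chosen with replacement, the construction is a composition of $K$ Markov kernels. Kernels contract total variation, so the individual bounds add. The chosen areas are distinct except with probability at most $K^2/J$. ∎

## Appendix B: Proofs

**Proof of Theorem 1.** Order the areas so that $m_1\le\dots\le m_J$. If $T_j\ne e_j$, then $\hat c\le m_j$, and by Lemma 2 area $j$ and all later areas are covered. Thus $M\ge k$ requires $T_j=e_j$ for each of the first $k$ areas. This has probability at most the stated product.

For sharpness, give each of the $k$ smallest areas a random permutation of $(0,\dots,0,x)$, and set all other values to zero. With probability equal to the product, every observation is zero and $k$ future values equal $x$. The regions computed from these observations are bounded and do not depend on $x$. Now let $x\to\infty$. ∎

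**Proof of Lemma 1.** The function $x^K-(x-1/N)^K$ is nondecreasing on $x\ge1/N$, which gives monotonicity. Also $\beta_{0,K}\to1$ as $K\to\infty$, and $\beta_{r,1}=1/N$.

Put $x=1-r/N$ and $x'=x-1/N$. Then $x+x'\le1$ exactly when $r\ge n/2$. In that case,

$$\beta_{r,K}=\frac1N\sum_{i=0}^{K-1}x^i(x')^{K-1-i}\le\frac{(x+x')^{K-1}}N\le\frac1N.$$

Otherwise $\beta_{r,2}=(x+x')/N>1/N$. ∎

**Proof of Theorem 2.** (a) Let $a_j$ be the number of values of $T_j$ that put area $j$'s sample in $E$. By Lemma 2, area $j$ can be missed only if $T_j=e_j$. A miss also requires $\mathbf z_{-e_j}\notin E$ and $r_E(\mathbf z_{-e_j},z_{e_j})=a_j\ge\ell$. Call the area *vulnerable* if these last two conditions hold. They do not involve $T_j$.

Suppose there are $K\ge1$ vulnerable areas, since otherwise there is no miss. A miss requires that none of them raises an alarm and that at least one has $T_j=e_j$. This event has probability

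$$\prod_{j\text{ vulnerable}}\Big(1-\frac{a_j}N\Big)-\prod_{j\text{ vulnerable}}\Big(1-\frac{a_j+1}N\Big).$$

The expression is nonincreasing in each $a_j\in[\ell,n]$, so it is at most $\beta_{\ell,K}\le\beta_\ell$.

(b) First suppose $\min_jm_j<c$, with the minimum attained in area 1. If $T_1\ne e_1$, then $\hat c\le m_1<c$. The pooled regions are then used, and by Lemma 2 they cover every area. The probability of a miss is at most $1/N\le\beta_\ell$.

Now suppose $\min_jm_j\ge c$, and let $E=\{\mathbf y:\min_ip(y_i\mid\mathbf y_{-i})<c\}$. If a sample lies in $E$, then $\hat c<c$ and every area is covered, again by Lemma 2. Otherwise the reported regions contain those of the alarm rule, because $p(y\mid\mathbf y_{-i})<c$ implies $(\mathbf y_{-i},y)\in E$. The conditional bound in (a) applies. ∎

**Proof of Theorem 3.** Fix $r\in\{0,\dots,n\}$ and let

$$\Gamma=\{(\mathbf y,y):\omega(\mathbf y,y)>\alpha/\beta_r+\epsilon\}.$$

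We use a continuous version of the standard fact that a maximal matching yields a vertex cover.

A *packing* is a family $w=(w_I)$ of nonnegative integrable functions vanishing outside $\Gamma$, indexed by the sets $I\subset\{1,\dots,n\}$ of size $n-r$. Its *mass* is $\rho=\sum_I\int w_I$. Its *load* $Lw$ is the symmetric function on $\mathbb R^n$ determined by

$$\int\varphi\,Lw=\sum_I\iint w_I(\mathbf y,y)\Big\{\varphi(\mathbf y)+\sum_{i\in I}\varphi(\mathbf y_{-i},y)\Big\}\,d\mathbf y\,dy$$

for all symmetric $\varphi\ge0$. Call $w$ *feasible* if $Lw\le f$ almost everywhere. Since $\rho\le\int Lw\le N\rho$, a feasible packing has mass at most 1.

*Step 1: feasible packings have small mass.* Choose $K$ with $\beta_{r,K}(\alpha/\beta_r+\epsilon/2)>\alpha$. Then choose $C_r\ge2K$ with

$$K\sqrt{2/C_r}+2K^2/C_r\le\epsilon/2.$$

Suppose a feasible packing has $\rho\ge C_r/J$. In particular, $J\ge C_r$.

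Choose $K$ distinct areas uniformly, in order. In each, independently draw $(\mathbf y,y,I)$ from $w/\rho$, and put the $N$ entries of $(\mathbf y,y)$ in uniformly random order. Generate all other areas from the working model. Given the chosen locations, the areas are independent and exchangeable, so $P(M\ge1)\le\alpha$.

Classify each chosen area by its future value:

- It is *exposed* if the future value is the entry $y$, which has probability $1/N$.
- It is *hidden* if the future value is an entry $y_i$ with $i\in I$, which has probability $(n-r)/N$.
- It is *visible* otherwise, which has probability $r/N$.

The type is independent of $(\mathbf y,y,I)$. By feasibility, the sample of an area has conditional density at most $f/\rho$ given that it is exposed, and likewise given that it is hidden.

With probability $\beta_{r,K}$, no chosen area is visible and at least one is exposed. Condition on such a pattern of types, and on the location and contents of the first exposed area. Apply Lemma 3 to the other $J-1$ areas, with $D=1/\rho\le J/C_r$ and $\delta=0$. Their samples are within $\epsilon/2$ in total variation of independent draws from $f$.

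Now average over the location, ordering and contents of the first exposed area. Its pair $(\mathbf y,y)$ lies in $\Gamma$, so by the definition of $\omega$ it is missed with probability at least $\alpha/\beta_r+\epsilon/2$. Hence

$$P(M\ge1)\ge\beta_{r,K}(\alpha/\beta_r+\epsilon/2)>\alpha,$$

a contradiction. Every feasible packing therefore has mass less than $C_r/J$.

*Step 2: a maximal packing exists.* Start from zero. At each stage, add a packing that preserves feasibility and has at least half the supremum of the masses that could be added. The added masses are summable, so these suprema tend to zero. By monotone convergence the limit $w$ is feasible, and no packing of positive mass can be added to it.

Let $E_r=\{Lw\ge f\}$. This set is symmetric, and

$$\int_{E_r}f\le\int Lw\le NC_r/J.$$

*Step 3: almost every $(\mathbf y,y)\in\Gamma$ has $\mathbf y\in E_r$ or $r_{E_r}(\mathbf y,y)>r$.* Suppose not. Then there are a set $I$ of size $n-r$ and a set $\Gamma'\subset\Gamma$ of positive measure on which $f-Lw$ is positive at $\mathbf y$ and at every $(\mathbf y_{-i},y)$, $i\in I$. By shrinking $\Gamma'$, we may assume that it lies in a cube $[-v,v]^N$ and that all these differences are at least some $\delta>0$.

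The packing whose only nonzero component is $\eta1_{\Gamma'}$, at index $I$, has load at most $2vN\eta$. That load vanishes outside the symmetric set $\{f-Lw\ge\delta\}$. For $\eta=\delta/(2vN)$ this packing can be added to $w$, contradicting Step 2.

Finally, take $E=\bigcup_{r=0}^nE_r$ and $C=N\sum_rC_r$. If $\mathbf y\notin E$ and $r_E(\mathbf y,y)=r$, then $\mathbf y\notin E_r$ and $r_{E_r}(\mathbf y,y)\le r$. By Step 3, almost every such pair satisfies $\omega\le\alpha/\beta_r+\epsilon$. ∎

**Proof of Theorem 4.** *Lower bounds.* We use rare contamination, in the spirit of Bahadur and Savage (1956). Suppose nonrandom intervals $B_J$ and numbers $c_J$ satisfy

$$Jc_J|B_J|\to\infty,\qquad P_0\Big\{\inf_{x\in B_J}p(x\mid\mathbf u)\ge c_J\Big\}\to1,\tag{4}$$

where $\mathbf u$ is a sample of size $n-1$ from the working model. Put

$$\phi_J=\frac1J\sum_j\frac{|B_J\setminus A_j|}{|B_J|}.$$

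We claim that $\limsup_JP_0(\phi_J>\eta)\le\alpha$ for every $\eta>0$.

Fix $\Lambda\ge8k/\eta$. Generate all $NJ$ values from the working model. Replace each, independently with probability $\Lambda/J$, by a uniform draw from $B_J$. Call the resulting law $P_1$. Given the area parameters, the areas are independent and i.i.d. within, so $P_1(M\ge k)\le\alpha$.

The number of replaced sample values is bounded in probability, and with probability tending to one they lie in distinct areas. Given their number and distinctness, the affected areas are uniformly located. Up to ordering, each affected sample has density $f(\mathbf u)1_{B_J}(x)/|B_J|$. Where $p(x\mid\mathbf u)\ge c_J$, this is at most $f(\mathbf u,x)/(c_J|B_J|)$, and by (4) the remaining mass tends to zero. Lemma 3, with $D=1/(c_J|B_J|)=o(J)$, shows that the laws of the samples under $P_1$ and $P_0$ differ by $o(1)$ in total variation.

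Given the samples and the seed, count the future values that are replaced and then missed. This count is a sum of independent Bernoulli variables with total mean $\Lambda\phi_J$. If $\phi_J>\eta$, Chebyshev's inequality shows that it is at least $k$ with probability at least $1-4/(\Lambda\eta)$. Therefore

$$\alpha\ge\Big(1-\frac4{\Lambda\eta}\Big)P_0(\phi_J>\eta)-o(1).$$

Letting $J\to\infty$ and then $\Lambda\to\infty$ proves the claim. Since $\bar W\ge(1-\phi_J)|B_J|$, it remains to choose $B_J$ and $c_J$.

For (a), let $0<\eta<1$ and $B_J=\mu\pm(1-\eta)h_J$. Take $c_J$ to be the $\text{Normal}(0,s_{n-1}^2)$ density at $(1-\eta/2)h_J$. Then $c_J$ is a constant multiple of $J^{-(1-\eta/2)^2}$, and (4) holds. This gives the bound $2(1-\eta)^2h_J$, which suffices because $\eta$ is arbitrary.

For (b), enlarge $w_J$ if necessary so that $w_J\to\infty$, and put $\zeta_J=Jw_J^{-\nu}\to\infty$. Take $B_J=\mu\pm w_J$ and $c_J=w_J^{-(\nu+1)}\zeta_J^{-1/2}$. Then $Jc_J|B_J|=2\zeta_J^{1/2}\to\infty$. For each fixed $\mathbf u$, the $t_\nu$ tail gives

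$$\liminf_J\ w_J^{\nu+1}\inf_{x\in B_J}p(x\mid\mathbf u)>0,$$

so (4) holds. Now take $\eta=1/2$.

*Upper bounds.* With a common variance, each leave-one-out residual is $\text{Normal}(0,s_{n-1}^2)$ under $P_0$. Thus

$$P_0(Q>h_J)\le2nJ\{1-\Phi(\sqrt{2\log J})\}\to0.\tag{5}$$

The pooled width is $2Q+\theta_{(n)}-\theta_{(1)}$, and the last difference has a finite mean that does not depend on $J$. This proves (a).

With heterogeneous variances, write $p(y\mid\mathbf u)=s^{-1}t_\nu\{(y-\tilde\theta(\mathbf u))/s\}$. The scale $s=s(\mathbf u)$ is at most a constant times $1+\|\mathbf u\|$, so it has a finite mean when $a>1$. Let $\gamma=\nu/(\nu+1)$, and let $C'$ denote constants that do not depend on $J$.

Since $t_\nu(x)\asymp(1+|x|)^{-(\nu+1)}$, a $t_\nu$ variable $Z$ satisfies $P\{t_\nu(Z)\le x\}\le C'x^\gamma$ for all $x>0$. Conditioning on $\mathbf u$ and taking a union bound gives

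$$P_0(\hat c\le c)\le C'nJc^\gamma\,\mathbb E_0s^\gamma.$$

Hence $\hat c^{-1/(\nu+1)}=O_p(J^{1/\nu})$. The same tail estimate gives

$$|A_j^{pool}|\le C'\hat c^{-1/(\nu+1)}\sum_is(\mathbf Y_{-i,j})^\gamma.$$

The average of these sums over $j$ is $O_p(1)$, which proves (b). ∎

**Proof of Theorem 5.** Put $\epsilon_J=(\log J)^{-1/4}$.

(a) Validity follows from Theorem 2(b). By (5), the first line of (3) applies with probability tending to one. The endpoints of $F(\mathbf Y_U)$ and the values $\theta_{(i)}$ are $O_p(1)$. So, with probability tending to one, $A_U$ is $A_J^*(\mathbf Y_U)$ extended by $\epsilon_J$ at each end.

(b) Let $E$ be given by Theorem 3 with $\epsilon=\kappa-\alpha/\beta_{\ell-1}$. Let $h'=h_J-\epsilon_J$, and let $c$ be the $\text{Normal}(0,s_{n-1}^2)$ density at $h'$. Since $h_J\epsilon_J\to\infty$, we have $Jc\to\infty$. Define

$$X(\mathbf y)=\{y:\ p(y\mid\mathbf y_{-i})\ge c\text{ and }(\mathbf y_{-i},y)\in E\text{ for some }i\}.$$

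Then

$$\mathbb E_0|X(\mathbf Y_U)|\le n\iint f(\mathbf u)\,\frac{p(y\mid\mathbf u)}c\,1_E(\mathbf u,y)\,d\mathbf u\,dy\le\frac{nC}{Jc}\to0.$$

With probability tending to one, the sample $\mathbf y=\mathbf Y_U$ lies outside $E$ and has $\theta_{(n)}-\theta_{(1)}\le2h'$. For such a sample, take $y\in[\theta_{(N-\ell)}-h',\theta_{(\ell)}+h']$. At most $\ell-1$ indices have $y-\theta_{-i}>h'$, and at most $\ell-1$ have $\theta_{-i}-y>h'$. The two kinds cannot both occur. So $p(y\mid\mathbf y_{-i})<c$ for at most $\ell-1$ indices.

If also $y\notin X(\mathbf y)$, then $r_E(\mathbf y,y)\le\ell-1$. Theorem 3 and Lemma 1 give $\omega(\mathbf y,y)\le\kappa$ for almost every such pair. The remaining part of $A_J^*(\mathbf y)$ has measure at most $2\epsilon_J+|X(\mathbf y)|$, which tends to zero in probability.

(c) Since $\beta_{\ell-1}>\alpha$, we may take $\kappa<1$ in (b). Let $B(\mathbf y)$ be the leftmost part of $A_J^*(\mathbf y)\setminus R_J(\mathbf y)$ having measure $\min\{1,|A_J^*(\mathbf y)\setminus R_J(\mathbf y)|\}$. By regularity,

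$$\mathbb E_0\int_{B(\mathbf Y_U)}\{1-\omega(\mathbf Y_U,y)\}\,dy=\mathbb E_0|A_U\cap B(\mathbf Y_U)|\le\mathbb E_0\min\{1,|A_U\setminus R_J(\mathbf Y_U)|\}\to0.$$

By (b), the integral is at least $(1-\kappa)|B(\mathbf Y_U)|-o_p(1)$. Hence $|A_J^*(\mathbf Y_U)\setminus R_J(\mathbf Y_U)|\to0$ in probability. Regularity allows $R_J(\mathbf Y_U)$ to be replaced by $A_U$. ∎

**Proof of Theorem 6.** Condition as in Appendix A. If some entry exceeds $\log J$ in absolute value, fix an entry of largest absolute value. It is observed with probability $n/N$, and then $[-H,H]$ covers every future value. The probability of a miss is at most $1/N\le\alpha$.

If there is no such entry, the pilot areas are always covered. Condition further on their samples. This fixes the estimated working model and threshold, and leaves the other $T_j$ independent and uniform. The proof of Theorem 2(b) bounds the probability of a miss by $\beta_\ell\le\alpha$.

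Under the common variance model, $H=O_p(\sqrt{\log J})$, so the second step is used with probability tending to one. The estimates have errors $O_p(J^{-1/4})$. They therefore perturb $h_J$ and all the $\theta_{-i,j}$ by $O_p(J^{-1/4}\log J)=o_p(\epsilon_J)$, uniformly in $i$ and $j$. By (5), the first line of (3) again applies with probability tending to one. Since $U$ is a pilot area with probability tending to zero, the proof of Theorem 5(a) gives regularity with $R_J=A_J^*$. ∎
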